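# Sharp asymptotics for the best approximation by finite Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many components are needed to approximate every Gaussian location mixture whose mixing distribution is compactly supported or sub-Weibull. Ma, Wu and Yang found the order of this number in part of the parameter range. We find its exact asymptotics in total variation, uniformly in the scale parameter. The constant is proportional to the area of a domain determined by an obstacle problem. For compact support we solve this problem explicitly, which gives the optimal error up to a power of its logarithm. For the Hellinger, KL and χ² losses we obtain the order at all scales, and the exact constant outside one critical window. The upper bounds use optimal quadrature for analytic functions, and the lower bounds use $L^2$ extension.

## 1 Introduction

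Write $\phi$ for the standard normal density and $f_P=P*\phi$. Given a loss $d$ and a family $\mathcal P$ of distributions on $\mathbb R$, put
$$\mathcal E(m,\mathcal P,d)=\sup_{P\in\mathcal P}\inf_Q d(f_Q,f_P),$$
where $Q$ runs over distributions with at most $m$ atoms. Let $m^\star(\epsilon,\mathcal P,d)$ be the least $m$ such that every $P\in\mathcal P$ admits such a $Q$ with $d(f_Q,f_P)\le\epsilon$. These quantities enter entropy bounds for mixture models and the design of constellations for Gaussian channels [MWY, WV].

We consider the families
$$\mathcal P_\alpha(\beta)=\Big\{P:\int e^{|x/\beta|^\alpha}dP\le2\Big\}\quad(0<\alpha<\infty),\qquad \mathcal P_\infty(\beta)=\{P:P[-\beta,\beta]=1\}.$$
Throughout,
$$L=\log(1/\epsilon),\qquad R=\beta L^{1/\alpha},\qquad \rho=R/\sqrt L .$$
Thus $\rho$ compares the effective range of the mixing distribution with that of the noise.

### 1.1 Main results

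Define
$$S(\tau)=\sum_{j=1,3,5,\dots}\frac1{\sinh^2 j\tau},\qquad \Lambda(m,M)=\max_{\tau>0}\Big\{2m\tau-\frac{M^2}{4S(\tau)}\Big\},$$
$$\Psi_\infty(\rho)=\min_{\tau>0}\frac1{2\tau}\Big(1+\frac{\rho^2}{4S(\tau)}\Big).$$

**Theorem 1.** There are universal constants $c,\epsilon_0>0$ such that, for all $m\ge1$ and $M>0$, with $\Lambda=\Lambda(m,M)$,
$$c\,(1+\Lambda)^{-8}e^{-\Lambda}\le\mathcal E(m,\mathcal P_\infty(M),\mathrm{TV})\le6e^{-\Lambda}.$$
For all $\epsilon\le\epsilon_0$ and $M>0$, with $N=L\Psi_\infty(M/\sqrt L)$,
$$\Big(1-\frac{9\log L}L\Big)N\le m^\star(\epsilon,\mathcal P_\infty(M),\mathrm{TV})\le\Big(1+\frac2L\Big)N+1.$$

To interpret this, note that $1/S(\tau)=e^{2\tau}/4+O(1)$. Also, a Riemann sum for $\int_0^\infty(t^{-2}-\sinh^{-2}t)\,dt=1$ gives
$$S(\tau)=\frac{\pi^2}{8\tau^2}-\frac{1+o(1)}{2\tau}\qquad(\tau\to0).\tag{1}$$
Hence
$$\Psi_\infty(\rho)\sim\frac1{2\log(1/\rho)}\quad(\rho\to0),\qquad\Psi_\infty(\rho)=\frac{\sqrt2}{\pi}\rho+\frac2{\pi^2}+o(1)\quad(\rho\to\infty).\tag{2}$$
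So $\Psi_\infty$ is the exact shape of the elbow observed in [MWY]. For fixed $M$, Theorem 1 determines $m^\star$ within an additive constant.

For $\alpha<\infty$ and $\rho>0$, let $u_\rho$ be the supremum of all subharmonic functions $w$ of $z=x+iy$ satisfying
$$w\le y^2/2\ \text{ on }\mathbb C,\qquad w(x)\le|x/\rho|^\alpha-1\ \text{ on }\mathbb R.\tag{3}$$
Set
$$\Psi_\alpha(\rho)=\frac1{4\pi}\operatorname{area}\{u_\rho<y^2/2\}.$$
We write $m^\star\simeq N$ for $(1-o(1))N\le m^\star\le(1+o(1))N+1$.

**Theorem 2.** Fix $0<\alpha<\infty$. As $\epsilon\to0$, uniformly in $\beta>0$,
$$m^\star(\epsilon,\mathcal P_\alpha(\beta),\mathrm{TV})\simeq L\,\Psi_\alpha(\rho).$$
In the subgaussian case, $\Psi_2(\rho)=1/(2\operatorname{arsinh}(\sqrt2/\rho))$.

Outside the window $\rho\asymp1$, the constants are explicit for four losses. Let $\kappa=1$ for $d=\mathrm{TV}$ and $\kappa=2$ for $d\in\{H^2,\mathrm{KL},\chi^2\}$. Let $I_\alpha=\int_0^1\sqrt{1-t^\alpha}\,dt$ and $I_\infty=1$.

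**Theorem 3.** Fix $0<\alpha\le\infty$ and one of these losses. Let $\epsilon\to0$, with $\beta$ allowed to vary, and write $m^\star=m^\star(\epsilon,\mathcal P_\alpha(\beta),d)$.

(i) If $\rho\to\infty$, then $m^\star\simeq\dfrac{I_\alpha}{\pi}\sqrt{\dfrac2\kappa}\;\beta L^{1/2+1/\alpha}$.

(ii) If $\rho\to0$, then $m^\star\simeq\dfrac{L}{2\kappa\log(1/\rho)}$.

(iii) For all $\beta>0$ and $\epsilon\le\epsilon_0(\alpha)$, we have $m^\star\asymp_\alpha1+\dfrac L{\log(1+1/\rho)}$.

For $H^2$, KL and $\chi^2$ with $\rho\asymp1$, we determine only the order. The constant there remains open.

The proofs rest on duality. Total variation is a quadrature error for entire functions bounded by $e^{y^2/2}$. An extremal subharmonic minorant of $y^2/2$ then serves both bounds. Its Laplacian on the real line shows where to place the atoms. Used as a weight, it also yields a nonnegative test function vanishing at the atoms of any competitor.

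### 1.2 Comparison with previous results

The closest work is by Ma, Wu and Yang [MWY].

- Their Theorem 1 gives the order of $m^\star$ for compact support when $M\le\epsilon^{-c_1}$ with $c_1<1/2$. Our Theorem 1 removes this restriction and gives an asymptotic equality.
- Their Theorem 2 gives, for $\beta\le\epsilon^{-c_1}$, the upper bound in Theorem 3(iii) and a lower bound of order $\rho L$. These need not match when $\rho\to0$. For fixed $\beta$ and $2<\alpha<\infty$, they leave a gap between $L^{1/2+1/\alpha}$ and $L/\log L$. Theorem 3 gives $m^\star\sim\frac{\alpha}{\kappa(\alpha-2)}L/\log L$.
- Their bound $\frac1{4m}e^{-\pi^2m^2/(2M^2)}$ already implies the lower half of Theorem 3(i) when $\alpha=\infty$ and $\log M=o(L)$. Their corresponding upper bound on $\chi^2$ is $e^{-cm^2/M^2}$ with $c<0.005$. The correct coefficient is $\pi^2$.

Barletta and Dytso [BD] apply the upper bounds of [MWY] to amplitude-constrained channels. They also use a $\chi^2$ lower bound for the uniform target, due to Wang, Barletta and Dytso, which has no factor $1/m$ but a larger exponent.

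### 1.3 Related work

Darrow [Da] obtains sharp exponents for uniform approximation by Gaussians with free widths and signed weights. That is a different problem, but quantile nodes for the kernel $\log\coth$ and nonnegative test functions appear there too. Jung and Gao [JG] compare TV and Hellinger distances for compactly supported mixing distributions.

Several of our tools are classical. Lemma 4 is a weighted form of optimal quadrature in $H^\infty$ [Bo, LW]. Equilibrium measures and weighted Fekete points are standard in approximation theory [ST], and envelopes like (3) occur for Coulomb gases [HM]. Our use of $L^2$ extension from a point follows Demailly [De]. Lemma 5 refines the rank argument of [MWY], from which we also take the truncation and partition steps.

### 1.4 Organization

Section 2 introduces the test functions and extremal functions. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats moment constraints. The appendices construct the extremal functions and deduce the main theorems.

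### 1.5 Notations

We write $z=x+iy$, and $Z$ is a standard normal variable. For subharmonic $u$, the Laplacian $\Delta u$ is regarded as a measure. The constants $c,C$ are universal unless indicated. We use $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\chi^2(f,g)=\int(f-g)^2/g$, so that
$$\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2.\tag{4}$$

## 2 Preliminaries

### 2.1 Test functions

Let $\mathcal B=\{g*\phi:\ g:\mathbb R\to[-1,1]\text{ measurable}\}$. For finite measures $P,Q$,
$$\|f_P-f_Q\|_1=\sup_{F\in\mathcal B}\int F\,d(P-Q).$$
Every $F\in\mathcal B$ is entire and satisfies $|F|\le e^{y^2/2}$. We need two partial converses.

**Lemma 1.** Let $F$ be entire and real on $\mathbb R$.

(a) If $|F|\le e^{b|y|+\delta y^2/2}$ with $\delta<1$, then $F=g*\phi$ with $g(t)=\mathbb EF(t+iZ)$.

(b) If $\iint|F|e^{-y^2/2}\,dx\,dy\le1$, then $F\in\mathcal B$.

*Proof.* Part (a) is the mean value property at $t\in\mathbb R$ for the radial weight $e^{-|z-t|^2/2}/2\pi$. For (b), apply the same property to $F(z)e^{(z-t)^2/4}$ to get
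$$F(t)=\frac1{2\pi}\iint F(z)e^{-y^2}e^{-(t-\bar z)^2/4}\,dx\,dy.$$
As a function of $t$, the last factor is the convolution of $\phi$ with $\sqrt2e^{-(t-\bar z)^2/2}$, whose modulus is at most $\sqrt2e^{y^2/2}$. Apply Fubini's theorem and take real parts. ∎

### 2.2 Extremal subharmonic functions

The next two lemmas are proved in Appendix A. "Symmetric" means invariant under $z\mapsto\bar z$.

**Lemma 2.** Let $m\in\mathbb N$, $I=[-M,M]$ and $\Lambda=\Lambda(m,M)$.

(a) There is a continuous subharmonic $u\le y^2/2$ on $\mathbb C$ with $u=-\Lambda$ on $I$ and $\Delta u(I)=4\pi m$.

(b) There are a symmetric Jordan domain $\Omega\supset I$ and a holomorphic function $T$ on $\Omega$, continuous on $\overline\Omega$, with exactly $m$ zeros, all in $I$. They satisfy $|T|\le1$ on $I$ and $|T|^2\ge e^{y^2/2}\sinh^2(\Lambda/2)$ on $\partial\Omega$.

**Lemma 3.** Let $\alpha<\infty$ and $V(x)=|x/\rho|^\alpha$.

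(a) The function $u_\rho$ is continuous and subharmonic. The set $\Omega=\{u_\rho<y^2/2\}$ is a bounded, symmetric, simply connected domain containing $(-\rho,\rho)$.

(b) Let $K=\{x\in\mathbb R:u_\rho=V-1\}\subset[-\rho,\rho]$. Then $u_\rho$ is harmonic on $\Omega\setminus K$, and $\Delta u_\rho(K)=4\pi\Psi_\alpha(\rho)$.

(c) $\Psi_\alpha$ is positive and continuous, and $\Psi_2$ is as stated in Theorem 2.

## 3 Achievability via optimal quadrature

### 3.1 General framework

**Lemma 4.** Let $\Omega\ne\mathbb C$ be a symmetric simply connected domain, with Green function $G(z,a)=-\log|z-a|+O(1)$ near $a$. Let $h$ be a symmetric harmonic function on $\Omega$, and $P$ a finite positive measure with compact support in $\Omega\cap\mathbb R$. Then there is a positive measure $Q$ with at most $m$ atoms such that every holomorphic $F$ with $|F|\le e^h$ on $\Omega$ satisfies
$$\Big|\int F\,d(P-Q)\Big|\le\inf_{a_1,\dots,a_m\in\Omega\cap\mathbb R}\int\exp\Big(h(x)-2\sum_jG(x,a_j)\Big)dP(x).$$

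*Proof.* We may assume that $P$ has more than $m$ support points. By a symmetric conformal map, we may take $\Omega$ to be the unit disc. Write $h=\operatorname{Re}\hat h$ with $\hat h$ holomorphic and real on $(-1,1)$. Passing to $Fe^{-\hat h}$, $e^hP$ and $e^hQ$ reduces to $h=0$.

Put $B_j=(z-a_j)/(1-a_jz)$ and $B=\prod_j B_j$, and choose real nodes minimizing $\int B^2dP$. A minimizer exists because projecting nodes onto the convex hull of the support does not increase the integral.

The nodes are distinct. Otherwise, replace a double factor $B_j^2$ of $B$ by $(B_j^2-t)/(1-tB_j^2)$, which for small $t>0$ is a Blaschke product with two real zeros. Its square has derivative $2B_j^2(B_j^4-1)$ at $t=0$, so the integral would decrease. Stationarity in $a_j$ gives
$$\int B^2(B_j^{-1}-B_j)\,dP=0.\tag{5}$$

Let $\Pi$ denote the Poisson integral of boundary values. On $H^\infty$ define
$$\mathcal Q(F)=\int\big(F-B^2\,\Pi[F/B^2]\big)\,dP.$$
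Then $|\int F\,dP-\mathcal Q(F)|\le\|F\|_\infty\int B^2dP$. The functional $\mathcal Q$ vanishes on $B^2H^\infty$. It vanishes on each $B^2/B_j$ by (5), since $\Pi[B_j^{-k}]=B_j^k$ on $(-1,1)$. Hence it annihilates every $F$ vanishing at the nodes, so $\mathcal Q(F)=\sum_jw_jF(a_j)$. Finally,
$$\mathcal Q(B^2/B_j^2)=\int B^2(B_j^{-2}-B_j^2)\,dP\ge0$$
shows that $w_j\ge0$. ∎

The measure $Q$ can be normalized to a probability measure $\bar Q$ at little cost. For a distribution $P$, write $\|f\|_P^2=\int f^2/f_P$, so that $\|f\|_1\le\|f\|_P$. Since $|Q(\mathbb R)-1|\le\|f_Q-f_P\|_1$, the triangle inequality gives
$$\mathrm{TV}(f_{\bar Q},f_P)\le\|f_Q-f_P\|_1,\qquad \chi^2(f_{\bar Q},f_P)\le16\|f_Q-f_P\|_P^2,\tag{6}$$
the latter when $\|f_Q-f_P\|_P\le1/2$.

### 3.2 Compactly supported distributions

**Proposition 1.** $\mathcal E(m,\mathcal P_\infty(M),\mathrm{TV})\le\min\{1,\sinh^{-2}(\Lambda/2)\}\le6e^{-\Lambda}$.

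*Proof.* Take $\Omega$ and $T$ from Lemma 2, and let $a_j$ be the zeros of $T$. Let $h\ge y^2/2$ be the harmonic function on $\Omega$ with boundary values $y^2/2$. The function
$$h-2\sum_jG(\cdot,a_j)-\log|T|^2$$
is harmonic in $\Omega$. It is at most $-2\log\sinh(\Lambda/2)$ on the boundary, hence everywhere. Since $|T|\le1$ on $I$, Lemma 4 and (6) give the first inequality. The second follows by considering separately $e^{-\Lambda}\ge1/6$ and $e^{-\Lambda}<1/6$. ∎

For $\chi^2$, we adapt the nodes to $P$.

**Proposition 2.** For $0<\delta<1$ there is $C_\delta$ such that, for all $\ell\ge C_\delta$ and $M>0$,
$$m^\star(e^{-\ell},\mathcal P_\infty(M),\chi^2)\le(1+\delta)M\sqrt\ell/\pi+C_\delta\ell.$$

*Proof.* Put $b=(1+\delta/2)\sqrt\ell$, and first suppose $M\le b^2$.

*Step 1: the weight.* Define $\psi$ by
$$e^{2\psi(x)}=\int\frac{\phi(t-x)^2}{f_P(t)}\,dt.$$
By Cauchy–Schwarz, $\psi\ge0$, and $|(g*\phi)(z)|\le e^{y^2/2+\psi(x)}$ whenever $\int g^2f_P\le1$. Also,
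$$\int e^{2\psi}dP\le\int\max_{|x|\le M}\phi(t-x)\,dt\le1+M.\tag{7}$$

Differentiation gives $\psi''=2\sigma_x^2-1$, where $\sigma_x^2$ is the variance of the density proportional to $\phi(t-x)^2/f_P(t)$. The negative logarithm of this density has second derivative at least one, because $f_P/\phi$ is log-convex. Such a density has variance at most one by the Brascamp–Lieb inequality [BL]. Therefore $|\psi''|\le1$. As $\psi\ge0$, this also gives $\psi'^2\le2\psi$.

*Step 2: the node density.* On the strip $|y|<b$, the Green function at real points is $G_b(x-a)$, where
$$G_b(t)=\log\coth\frac{\pi|t|}{4b},\qquad\widehat G_b(\omega)=\frac{\pi\tanh b\omega}{\omega}.$$
Let $h$ be the Poisson integral in the strip of the boundary values $b^2/2+\psi(x)$. The function $y^2/2+\psi(x)$ is subharmonic and has at most quadratic growth, so it is at most $h$.

On $\mathbb R$, the Poisson integral has Fourier multiplier $\operatorname{sech}b\omega$. The identity $1-\operatorname{sech}t=\tanh t\,\tanh(t/2)$ therefore gives
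$$h=b^2/2+\psi+\pi^{-2}G_b*G_{b/2}*\psi''\quad\text{on }\mathbb R.$$
All kernels here decay exponentially, so the convolutions converge. Consequently,
$$h-2G_b*n=\psi-\frac{b^2}2,\qquad\text{where}\quad n=\frac b{2\pi}+\frac{G_{b/2}*\psi''}{2\pi^2}\in\Big[\frac b{4\pi},\frac{3b}{4\pi}\Big].\tag{8}$$

*Step 3: discretization.* Let $J_0$ be the convex hull of $\{x\in[-M,M]:\psi(x)\le b^2\}$, and put $P'=P|_{J_0}$. By (7), $J_0$ is nonempty for large $b$, and
$$\|f_P-f_{P'}\|_P^2\le P(J_0^c)\le(1+M)e^{-2b^2}.$$
Extend $J_0$ by $sb$ on each side, with $s\ge1$, to get an interval $J$. The function $\psi'$ is 1-Lipschitz, and $|\psi'|\le\sqrt2b$ at the ends of $J_0$. Thus $|G_{b/2}*\psi'|\le Csb^2$ at the ends of $J$, and
$$\int_Jn\le Mb/\pi+Csb^2.$$

Cover $J$ by consecutive cells of $n$-mass one, and let the $a_j$ be their endpoints. Fix $x\in J_0$ and split the integral $(G_b*n)(x)$ into three parts.

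- The cell containing $x$ has length at most $4\pi/b$ and contributes at most $C\log b$.
- Every other cell contributes at most $G_b(x-a_j)$, where $a_j$ is its endpoint nearest to $x$. These endpoints are distinct.
- The complement of the cells contributes at most $Ce^{-s}b^2$.

Apply Lemma 4 to $P'$ and take the supremum over $g$. By (7) and (8), we obtain $Q$ with at most $Mb/\pi+Csb^2$ atoms and
$$\|f_Q-f_P\|_P\le b^C\exp(-b^2/2+Ce^{-s}b^2).$$
For $s=s(\delta)$ large and $\ell\ge C_\delta$, (6) gives $\chi^2\le e^{-\ell}$.

For general $M$, cut $[-M,M]$ into $\lceil M/b^2\rceil$ equal intervals, approximate each conditional distribution, and use joint convexity of $\chi^2$. This takes at most $Mb/\pi+Cs(M+b^2)$ atoms, which proves the claim. ∎

### 3.3 Distribution families under tail conditions

Let disjoint sets $J$ have union $A$ with $P(A)\ge1/2$. Suppose the conditional distribution of $P$ on each $J$ is approximated with error $d_J$, where $d\in\{\mathrm{TV},\chi^2\}$. Mixing the approximants with weights $P(J)/P(A)$ gives error at most
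$$8\Big(\sum_JP(J)\,d_J+P(A^c)\Big).\tag{9}$$
For TV this follows from convexity and the triangle inequality. For $\chi^2$ it follows from convexity and [MWY, Lemma 2], which states that
$$\chi^2(f_Q,f_P)\le\frac{2}{P(A)}\big(\chi^2(f_Q,f_{P(\cdot|A)})+P(A^c)\big).$$

**Proposition 3.** The upper bounds in Theorem 3(i) and (ii) hold. If $\alpha<\infty$, $\epsilon\to0$ and $\rho\to\rho_0\in(0,\infty)$, then
$$m^\star(\epsilon,\mathcal P_\alpha(\beta),\mathrm{TV})\le(\Psi_\alpha(\rho_0)+o(1))L.$$

*Proof.* By (4), it suffices to treat TV and $\chi^2$.

*The case $\rho\to\infty$.* By Proposition 2 and (4), accuracy $e^{-\ell}$ on an interval $J$ costs at most
$$(1+\delta)\frac{|J|}{2\pi}\sqrt{2\ell/\kappa}+C_\delta\ell$$
atoms. This settles $\alpha=\infty$.

For $\alpha<\infty$, partition $\{|x|\le(1+1/k)R\}$ into $2k+2$ intervals of length $R/k$. Put $v_J=\inf_J|x/R|^\alpha\le1$, so that $P(J)\le2e^{-v_JL}$, and use $\ell=(1+\delta-v_J)L$ on $J$. For fixed $k$ and $\delta$, the bound (9) is $o(e^{-L})$. The number of atoms is at most
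$$(1+\delta)\frac{\rho L}{2\pi k}\sqrt{\frac2\kappa}\sum_J\sqrt{1+\delta-v_J}+O_{k,\delta}(L).$$
Let $\epsilon\to0$, then $k\to\infty$ and $\delta\to0$.

*The case $\rho\to0$.* Condition on $[-M,M]$ with $M=3^{1/\alpha}R$, which discards mass at most $2e^{-3L}$. By [MWY, Lemma 1], $m$-point Gauss quadrature with $m>2M^2$ has
$$\chi^2\le4e^{M^2/2}(2eM^2/m)^{2m}.$$
For $m=\lceil(1+\delta)L/(4\log(1/\rho))\rceil$, this is at most $e^{-(1+\delta-o(1))L}$. Now apply (9). For TV, use the $\chi^2$ result at accuracy $\epsilon^2$.

*The case $\rho\to\rho_0$.* First let $\rho$ be constant, and use the notation of Lemma 3. The measure $\nu=\Delta u_\rho|_K/4\pi$ has no atoms, since $u_\rho$ is finite. Let $h$ be harmonic on $\Omega$ with boundary values $y^2/2$. The Riesz representation reads
$$u_\rho=h-2\int G(\cdot,a)\,d\nu(a).$$

Choose $m=\lceil L\Psi_\alpha(\rho)\rceil$ points $a_j\in(-\rho,\rho)$ with $L^{-1}\sum_j\delta_{a_j}\to\nu$ weakly. Since $G$ is nonnegative and jointly lower semicontinuous, for each $\rho'<\rho$,
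$$\limsup_{L\to\infty}\ \sup_{|x|\le\rho'}\Big(h(x)-\frac2L\sum_jG(x,a_j)-V(x)\Big)\le\sup_{|x|\le\rho'}(u_\rho-V)\le-1.$$
Apply Lemma 4 on $\sqrt L\,\Omega$, with harmonic function $Lh(z/\sqrt L)$, to the restriction of $P$ to $\{|x|\le\rho'\sqrt L\}$. Since $LV(x/\sqrt L)=|x/\beta|^\alpha$, we get
$$\|f_P-f_Q\|_1\le2e^{-L+o(L)}+2e^{-(\rho'/\rho)^\alpha L}$$
uniformly in $P$. Letting $\rho'\uparrow\rho$ shows that the best error is at most $e^{-(1-o(1))L}$.

When $\rho\to\rho_0$, apply this with $(1+\delta)L$ and $\rho_0(1+\delta)^{1/\alpha}$ in place of $L$ and $\rho$. The corresponding family eventually contains $\mathcal P_\alpha(\beta)$, and the error is eventually below $\epsilon$. Let $\delta\to0$ and use the continuity of $\Psi_\alpha$. ∎

## 4 Converse via $L^2$ extension

### 4.1 General framework

Define
$$e_m(P)=\inf_{X\subset\mathbb R,\ |X|\le m}\ \sup\Big\{\int F\,dP:\ F\in\mathcal B,\ F\ge0\text{ on }\mathbb R,\ F|_X=0\Big\}.$$
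Every $m$-atomic $Q$ has $\mathrm{TV}(f_Q,f_P)\ge e_m(P)/2$. Moreover,
$$P\ge pP'\quad\Longrightarrow\quad e_m(P)\ge p\,e_m(P').\tag{10}$$

We use the following case of the Ohsawa–Takegoshi theorem [OT]. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(\xi)$ is finite, there is an entire function $A$ with
$$A(\xi)=e^{\varphi(\xi)/2},\qquad\iint\frac{|A|^2e^{-\varphi}}{(1+|z-\xi|^2)^2}\,dx\,dy\le C.\tag{11}$$

**Proposition 4.** Let $0<\eta<1$, and let $u\le(1-\eta)y^2/2$ be continuous and subharmonic on $\mathbb C$. Suppose $\Delta u(K)\ge4\pi m$ for a compact $K\subset\mathbb R$. Then there are distinct points $\xi_0,\dots,\xi_m\in K$ such that every $P$ satisfies
$$e_m(P)\ge c\,\eta^2m^{-2}\min_i e^{u(\xi_i)}P(\{\xi_i\}).$$

*Proof.* Let $\nu$ be the multiple of $\Delta u|_K$ with mass $m$, and put $U(z)=\int\log|z-t|\,d\nu(t)$. By the Riesz decomposition, $u=2U+\varphi$ with $\varphi$ subharmonic. Both summands are upper semicontinuous and their sum is continuous, so both are continuous. In particular, $K$ is infinite.

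Choose the $\xi_i\in K$ to maximize $\prod_{i<j}|\xi_i-\xi_j|\prod_ie^{-U(\xi_i)}$. Their Lagrange polynomials then satisfy $|l_i|e^{-U}\le e^{-U(\xi_i)}$ on $K$.

Given $X$, take a real polynomial $q$ of degree $m$ vanishing on $X$, normalized by $\max_K|q|e^{-U}=1$. By Lagrange interpolation, some $\xi=\xi_i$ has
$$|q(\xi)|e^{-U(\xi)}\ge1/(m+1).$$
The function $\log|q|-U$ is subharmonic off $K$ and bounded near infinity. The maximum principle therefore gives $|q|\le e^U$ on $\mathbb C$.

Take $A$ from (11) and put $E=qAe^{-\eta(z-\xi)^2/8}$. Then
$$|E|^2e^{-y^2/2}\le|A|^2e^{-\varphi}e^{-\eta|z-\xi|^2/4},$$
so $\iint|E|^2e^{-y^2/2}\le C\eta^{-2}$. By Cauchy–Schwarz and Lemma 1(b), the function $F(z)=c\eta^2E(z)\overline{E(\bar z)}$ lies in $\mathcal B$. It is nonnegative on $\mathbb R$ and vanishes on $X$. Finally, $F(\xi)\ge c\eta^2(m+1)^{-2}e^{u(\xi)}$. ∎

On very long intervals the powers of $m$ are too costly, and we use periodic test functions instead.

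**Lemma 5.** Given an interval $J$, a set $X$ of at most $m$ real points and an integer $n\ge m$, put $b=2\pi n/|J|$. There is an entire $\Theta$ vanishing on $X$, with $0\le\Theta\le1$ on $\mathbb R$ and $|\Theta|\le e^{b|y|}$, whose average over $J$ is at least $1-m/(n+1)$. In particular,
$$e_m(\mathrm{Unif}[-M,M])\ge\frac12\Big(1-\frac m{n+1}\Big)e^{-\pi^2n^2/(2M^2)}.\tag{12}$$

*Proof.* In the span of $e^{2\pi ikx/|J|}$, $0\le k\le n$, the functions vanishing on $X$ form a subspace of dimension at least $n+1-m$. Take an orthonormal basis $(p_j)$ of it in $L^2(\mathrm{Unif}\,J)$, and put $\Theta=\sum_j|p_j|^2/(n+1)$ on $\mathbb R$. Completing the basis shows that $\Theta\le1$. As a trigonometric polynomial with frequencies in $[-b,b]$, it then satisfies $|\Theta|\le e^{b|y|}$. Lemma 1(a) and $\mathbb Ee^{b|Z|}\le2e^{b^2/2}$ give (12). ∎

### 4.2 Compactly supported distributions

**Proposition 5.** For every $m$ and $M$, some $P\in\mathcal P_\infty(M)$ has $e_m(P)\ge c(1+\Lambda)^{-8}e^{-\Lambda}$.

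*Proof.* Put $t=1+\Lambda$, $\eta=1/t$ and $\lambda=\sqrt{1-\eta}$. Since $\tau^2S(\tau)$ decreases, $S(\tau/\lambda^2)\le\lambda^4S(\tau)$. It follows that $\Lambda(m,\lambda M)\le\Lambda/\lambda^2=t$.

Take $u$ from Lemma 2 for $(m,\lambda M)$, and apply Proposition 4 to $u(\lambda z)$ and $K=[-M,M]$. The uniform distribution on the $\xi_i$ has $e_m(P)\ge cm^{-3}t^{-2}e^{-t}$. This suffices when $m\le C_0t^2$, where $C_0$ is a large universal constant.

Otherwise, put $\Lambda_0=\pi^2m^2/(2M^2)$. Taking $\tau=t/m$ in the definition of $\Lambda$ and using (1),
$$t-1\ge2t-\frac{t^2}{\Lambda_0}\Big(1+\frac{Ct}m\Big)\ge2t-\frac{t(t+1)}{\Lambda_0}.$$
Thus $\Lambda_0\le t$. Now (12), with $n=m+\lfloor m/t\rfloor$, gives $e_m(\mathrm{Unif}[-M,M])\ge e^{-t-3}/(2t+2)$. ∎

To invert these bounds, put $N(\ell,M)=\ell\,\Psi_\infty(M/\sqrt\ell)$. Directly from the definitions,
$$\Lambda(m,M)\ge\ell\iff m\ge N(\ell,M),\qquad\text{and } N(\ell,M)/\ell\text{ is nonincreasing in }\ell.\tag{13}$$

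### 4.3 Distribution families under tail conditions

**Proposition 6.** The lower bounds in Theorem 3(i) and (ii) hold. If $\alpha<\infty$, $\epsilon\to0$ and $\rho\to\rho_0\in(0,\infty)$, then
$$m^\star(\epsilon,\mathcal P_\alpha(\beta),\mathrm{TV})\ge(\Psi_\alpha(\rho_0)-o(1))L.$$

*Proof.* By (4), it suffices to treat TV and $H^2$. Fix $0<\delta<1/2$, which is sent to zero at the end of each case.

*The case $\rho\to\infty$.* Divide $[-R,R]$ into $2k$ open intervals $J$ of equal length, omitting the endpoints. Put $v_J=\sup_J|x/R|^\alpha$, with $v_J=0$ if $\alpha=\infty$. Let $P$ spread mass $p_J=e^{-v_JL}/(2k)$ uniformly on each $J$ and put its remaining mass at zero. Then $P\in\mathcal P_\alpha(\beta)$.

Suppose $d(f_Q,f_P)\le e^{-L}$. Fix $J$ with $v=v_J<1$, and put $p=p_J$ and $b=(1-\delta)\sqrt{2(1-v)L/\kappa}$. We claim that, eventually, $Q$ has at least $(1-\delta)b|J|/2\pi$ atoms in $J$.

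If not, Lemma 5 with $n=\lfloor b|J|/2\pi\rfloor$ gives a function $\Theta$ that vanishes at these atoms and has average at least $\delta$ on $J$. Let $J'$ be the concentric interval of length $(1-\delta/2)|J|$, and put $w=1_{J'}*N(0,1/\delta)$. Then $|w(z)|\le e^{\delta y^2/2}w(x)$. Since $|J|/\sqrt L\to\infty$, eventually $w\ge1/3$ on $J'$, while $w$ and $w*\phi$ are at most $e^{-2L}$ on $\mathbb R\setminus J$.

By Lemma 1(a), $\Theta w=g*\phi$ with $|g|\le Dw$, where
$$D=\mathbb Ee^{b|Z|+\delta Z^2/2}\le3e^{(1-\delta)(1-v)L/\kappa}.$$
By construction,
$$\int g(f_P-f_Q)=\int\Theta w\,d(P-Q)\ge\frac{\delta p}6-e^{-2L}\ge\frac{\delta p}7.$$
For $d=\mathrm{TV}$, the left side is at most $2D\,\mathrm{TV}$. For $d=H^2$, we have $\int g^2f_P\le D^2\int(w*\phi)\,dP\le2D^2p$ and $H^2\le p$. By Cauchy–Schwarz, the left side is then at most
$$H\,\big\|g(\sqrt{f_P}+\sqrt{f_Q})\big\|_2\le HD(2\sqrt{2p}+H)\le4HD\sqrt p.$$
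In both cases $d\ge c_\delta\,pD^{-\kappa}\ge c_{\delta,k}\,e^{-L+\delta(1-v)L}$, a contradiction. This proves the claim. Sum over $J$ and let $k\to\infty$.

*The case $\rho\to0$.* Put $M=\delta^{1/\alpha}R$, and let $m=m^\star$ for TV. Take $P'$ from Proposition 5. The distribution that mixes $P'$, with weight $e^{-\delta L}$, and a point mass at zero belongs to $\mathcal P_\alpha(\beta)$. By (10), $\Lambda(m,M)\ge(1-2\delta)L$ eventually. Then (13) gives
$$m\ge(1-2\delta)L\,\Psi_\infty(\delta^{1/\alpha}\rho),$$
and (2) applies. For $H^2$, use the TV result at accuracy $\sqrt\epsilon$.

*The case $\rho\to\rho_0$.* Put $\rho_1=\rho_0(1-2\delta)^{1/\alpha}$ and $m=\lfloor(1-\delta)L\Psi_\alpha(\rho_1)\rfloor$. Apply Proposition 4 with $\eta=\delta$ to
$$u(z)=(1-\delta)L\,u_{\rho_1}(z/\sqrt L)$$
and the set $\sqrt LK$, with $K$ from Lemma 3. On this set, eventually $u(x)\ge|x/\beta|^\alpha-(1-\delta)L$.

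Let $P$ give mass $e^{-|\xi_i/\beta|^\alpha}/(m+1)$ to each $\xi_i$ and put the rest at zero. Then $P\in\mathcal P_\alpha(\beta)$, and for large $L$,
$$e_m(P)\ge c\delta^2m^{-3}e^{-(1-\delta)L}>2e^{-L}.$$
Hence $m^\star>m$, and continuity of $\Psi_\alpha$ finishes the proof. ∎

## 5 Extension to moment constraints

Let $\mathcal M_\alpha(\beta)=\{P:\int|x|^\alpha dP\le\beta^\alpha\}$. The bounds for this family in [MWY, Section 5.3] differ by a factor $m$ times logarithms, and the rate is left open there. Our estimates settle it.

**Theorem 4.** For $m\ge\beta\ge1$, we have $\mathcal E(m,\mathcal M_\alpha(\beta),\mathrm{TV})\asymp_\alpha(\beta/m)^\alpha$.

*Proof.* For the lower bound, mix $\mathrm{Unif}[-m,m]$, with weight $(\beta/m)^\alpha$, and a point mass at zero. Apply (10) and (12) with $n=2m$.

For the upper bound, use Proposition 1 and (13) with $\tau=\min(1,\sqrt\ell/M)$. They show that accuracy $e^{-\ell}$ on $[-M,M]$ costs at most $C(\ell+M\sqrt\ell)$ atoms when $\ell\ge1$.

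Let $r=2^n\beta$ with $n\ge0$. Split $[-r,r]$ into the shells $\{2^{-k}r<|x|\le2^{1-k}r\}$, $1\le k\le n$, and the interval $[-\beta,\beta]$, indexed by $k=n+1$. Piece $k$ has mass at most $(2^k\beta/r)^\alpha$. Approximate its conditional distribution with accuracy $e^{-(\alpha+1)k}$, and move the mass outside $[-r,r]$ to zero.

The total error is at most $2(\beta/r)^\alpha$. The number of atoms is $O_\alpha((n+1)^2+r)$, hence at most $C_\alpha r$. Take the largest $n$ with $C_\alpha r\le m$. If there is none, the bound $\mathrm{TV}\le1$ suffices. ∎

## A Construction of the extremal functions

### A.1 Proof of Lemma 2

The expression defining $\Lambda$ tends to zero as $\tau\to0$, is positive for small $\tau$, and tends to $-\infty$ as $\tau\to\infty$. So $\Lambda>0$ and a maximizer $\tau$ exists. With $a=M/S(\tau)$, stationarity reads $-a^2S'(\tau)=8m$.

All sums below run over odd $j\ge1$. For $s=r+i\theta$ with $|r|<2\tau$, define
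$$z(s)=a\sum_j\frac{\cosh js}{\sinh^2j\tau},\qquad W(s)=\frac a{2\sinh s}-a\sum_j\frac{e^{-j\tau}\sinh js}{\sinh j\tau}.$$
For $r>0$ we have $W=a\sum_j\sinh(j(\tau-s))/\sinh j\tau$. Both functions commute with conjugation and change sign under $s\mapsto s+i\pi$. Writing $z(\tau+i\theta)=X+iY$, we have
$$Y=a\sum_j\frac{\sin j\theta}{\sinh j\tau},\qquad W(\tau+i\theta)=-iY.\tag{14}$$

*The domain.* Let $D=\{0<r<\tau,\ |\theta|<\pi/2\}$. The function $\operatorname{Re}W$ vanishes on $\partial D\setminus\{0\}$ and equals $\operatorname{Re}(a/2s)+O(|s|)$ near zero. It is therefore positive in $D$. Hopf's lemma on $r=\tau$ and the Cauchy–Riemann equations give $Y'>0$ for $|\theta|<\pi/2$. By symmetry, $Y>0$ on $(0,\pi)$.

Next, $\operatorname{Re}z'$ equals $Y'$ on the right side of $D$ and vanishes on the other sides, so it is positive in $D$. Likewise, $\operatorname{Im}z>0$ for $0<r\le\tau$ and $0<\theta<\pi$. Hopf's lemma on $r=0$ shows that $z(i\theta)$ decreases strictly from $M$ to $-M$ on $[0,\pi]$, passing through zero at $\pi/2$. Hence $\operatorname{Re}z>0$ for $0\le r\le\tau$ and $|\theta|<\pi/2$, and $z(r)>M$ for $0<r\le\tau$.

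It follows that $X+iY$ traces a positively oriented Jordan curve, bounding a symmetric domain $\Omega\supset I$. The curve is regular: at $\theta=\pm\pi/2$, apply Hopf's lemma at the extrema of $\operatorname{Im}z$.

Consider the cylinder $\{0<r<\tau\}/2\pi i\mathbb Z$. By the sign conditions above, its image under $z$ avoids $I$. Its inner boundary traverses $I$ back and forth, with winding number zero about every point outside $I$. By the argument principle and the open mapping theorem, $z$ maps the cylinder conformally onto $\Omega\setminus I$. It maps $D$ onto the part with $x>0$. The area of $\Omega$ is
$$\oint X\,dY=\pi a^2\sum_j\frac{j\cosh j\tau}{\sinh^3j\tau}=-\frac\pi2a^2S'(\tau)=4\pi m.$$

*The potential.* The poles of $W$ are cancelled by zeros of $z'$. So $\Phi(s)=\int_0^sWz'\,ds$ is holomorphic for $|r|<2\tau$. It is odd, and purely imaginary on $r=0$. On $r=\tau$, (14) gives $d\Phi=Y\,dY-iY\,dX$. Hence
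$$\Phi(s+2\pi i)=\Phi(s)+4\pi im,\tag{15}$$
and $\operatorname{Re}\Phi-Y^2/2$ is constant on $r=\tau$.

Since $\Phi-2ms$ is periodic, its mean over $\theta$ does not depend on $r$. Thus $\operatorname{Re}\Phi$ has mean $2m\tau$ on $r=\tau$, while $Y^2/2$ has mean $a^2S(\tau)/4=M^2/(4S(\tau))$. The constant is therefore $\Lambda$. In particular, $\operatorname{Re}\Phi>0$ for $0<r\le\tau$.

*Part (a).* Put $u=\operatorname{Re}\Phi-\Lambda$ in $\Omega$ and $u=y^2/2$ outside. In $\Omega\setminus I$ we have $u_x-iu_y=W$, so $u$ is $C^1$ across $\partial\Omega$ by (14). On $I$ it takes its minimum value $-\Lambda$, so the submean inequality holds there. Hence $u$ is subharmonic.

In the right half of $\Omega\setminus I$ we have $u_x=\operatorname{Re}W>0$. Moving horizontally to the boundary and using symmetry gives $u\le y^2/2$. Finally, $y^2/2-u$ has compact support and Laplacian $1_\Omega-\Delta u|_I$. Therefore $\Delta u(I)=\operatorname{area}\Omega=4\pi m$.

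*Part (b).* The function $T=\cosh(\Phi/2)$ is even and, by (15), $2\pi i$-periodic. It thus defines a continuous function on $\overline\Omega$, holomorphic off $I$ and hence in $\Omega$. It satisfies $|T|\le1$ on $I$ and has no zeros off $I$, where $\operatorname{Re}\Phi>0$.

Along $\partial\Omega$, the factorization $T=\frac12e^{\Phi/2}(1+e^{-\Phi})$ shows that $T$ has winding number $m$, so it has $m$ zeros. On that curve,
$$|T|\ge\sinh(\Lambda/2+y^2/4)\ge e^{y^2/4}\sinh(\Lambda/2).\qquad∎$$

### A.2 Proof of Lemma 3

Put $v=y^2/2-u_\rho$ and $\gamma=\min(V-1,0)$. Call $\tilde v$ *admissible* if $w=y^2/2-\tilde v$ is subharmonic and satisfies (3). Then $v$ is the infimum of the admissible functions. Both $\frac12(\sqrt2-|y|)_+^2$ and $\frac12(\rho+\sqrt2-|x|)_+^2$ are admissible, so $v$ is bounded and has compact support.

*Continuity.* Extend $\gamma$ to a bounded harmonic function on each half-plane. By the maximum principle in the strips $0<\pm y<1$, (3) implies $w\le\gamma+2|y|$ for $|y|\le1$. So, for subharmonic $w$, (3) is equivalent to
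$$\tilde v\ge(y^2/2-\gamma-2|y|)_+1_{\{|y|\le1\}}.$$
The right side is uniformly continuous. Subharmonicity of $y^2/2-\tilde v$ is preserved when $\tilde v$ is translated or a constant is added. Hence $v$ inherits the modulus of continuity of the right side.

Thus $u_\rho$ is continuous and subharmonic. Poisson modification on small discs shows that it is harmonic on $\Omega\setminus K$, where both constraints are strict.

*The domain.* Clearly $\Omega$ is symmetric and contains $(-\rho,\rho)$. On a component missing this interval, $v$ would be positive and subharmonic with zero boundary values, which is impossible. So $\Omega$ is connected.

For $b>0$, replace $v$ on $\{y>b\}$ by $\min\{v(x,y),v(x,2b-y)\}$. The result is admissible: it is at most $v$, with equality on $y=b$, so the mean value inequality persists on that line. By minimality, $v(x,y)\le v(x,2b-y)$ for $y>b$. Thus $v$ is nonincreasing in $|y|$, and $\Omega$ retracts vertically onto an interval. This proves (a).

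*The mass.* Off $K$, the function $v$ is subharmonic, since $\Delta v=1$ where $v>0$ and the submean inequality is trivial where $v=0$. So $0\le\Delta v\le1$ off $K$, and $v\in W^{2,2}_{\rm loc}$ there. In particular, $\Delta v=0$ almost everywhere on $\{v=0\}$. Hence $\Delta v=1_\Omega-\Delta u_\rho|_K$. Its total mass is zero, which proves (b).

*Dependence on $\rho$.* Positivity of $\Psi_\alpha$ follows from (a). Subtracting constants in (3) gives $\|u_\rho-u_{\rho'}\|_\infty\le\|\gamma_\rho-\gamma_{\rho'}\|_\infty$. Let $0\le\zeta\le1$ be smooth and compactly supported, with $\zeta=1$ on $[-\rho_0,\rho_0]$. For $\rho\le\rho_0$,
$$0\le\iint u_\rho\,\Delta\zeta-4\pi\Psi_\alpha(\rho)\le\operatorname{area}(\operatorname{supp}\zeta).$$
This area can be made arbitrarily small. So $\Psi_\alpha$ is a locally uniform limit of continuous functions.

*The case $\alpha=2$.* Choose $\tau,a>0$ with $\sinh\tau=\sqrt2/\rho$ and $a^2\tau\sinh\tau\cosh\tau=2$. On the ellipse $z=a\cosh s$, $0\le\operatorname{Re}s\le\tau$, put
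$$u=\tfrac14a^2\sinh\tau\ \operatorname{Re}\big[2(s-\tau)\cosh\tau-\sinh(2s-\tau)+\sinh\tau\big],$$
and put $u=y^2/2$ outside. Substitution shows that $u=V-1$ on $[-a,a]$, that $u$ is continuous, and that
$$u_x-iu_y=a\sinh\tau\,\sinh(\tau-s).$$

Therefore $u$ is $C^1$ across the boundary of the ellipse, and $u_y\ge0$ on the upper side of $[-a,a]$. So $u$ is subharmonic. In the right half of the ellipse $u_x\ge0$, which gives $u\le y^2/2$. For real $x>a$ we have $u_x\le a\sinh^2\tau\le V'(x)$, which gives $u\le V-1$.

Thus $u$ satisfies (3). By the maximum principle in the slit ellipse, it dominates every competitor, so $u=u_\rho$. The ellipse has area $\pi a^2\sinh\tau\cosh\tau=2\pi/\tau$, and hence $\Psi_2(\rho)=1/(2\tau)$. ∎

## B Proofs of the main theorems

*Proof of Theorem 1.* Propositions 1 and 5 give the error bounds. The error is below $\epsilon$ once $\Lambda\ge L+2$. For large $L$, error at most $\epsilon$ forces $\Lambda\ge L-9\log L$. Apply (13). ∎

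*Proof of Theorem 3.* Propositions 3 and 6 give (i) and (ii). For (iii), it suffices to consider sequences with $\epsilon\to0$ along which $\rho$ converges in $[0,\infty]$. The limits $\infty$ and $0$ are covered by (i) and (ii).

For a finite positive limit, truncation at $3^{1/\alpha}R$, Proposition 2, (4) and (9) give $m^\star=O(L)$. The matching lower bound follows from (4) and Proposition 6, or from Theorem 1 if $\alpha=\infty$. ∎

*Proof of Theorem 2.* Propositions 3 and 6 prove the assertion along sequences on which $\rho$ has a finite positive limit.

Now let $\rho_k$ tend to $0$ or $\infty$. By the result for constant $\rho$, we can choose $L_k\to\infty$ so that $L_k\Psi_\alpha(\rho_k)\to\infty$ and $m^\star/(L_k\Psi_\alpha(\rho_k))\to1$. Comparison with Theorem 3 gives
$$\Psi_\alpha(\rho)\sim\frac1{2\log(1/\rho)}\quad(\rho\to0),\qquad\Psi_\alpha(\rho)\sim\frac{\sqrt2\,I_\alpha}\pi\,\rho\quad(\rho\to\infty).$$
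So Theorem 3 also proves the assertion along all sequences with $\rho\to0$ or $\rho\to\infty$. Every sequence has a subsequence of one of these three kinds, which gives uniformity in $\beta$. The formula for $\Psi_2$ is Lemma 3(c). ∎
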